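# SHORT PROOFS OF SAMPLING AND PHASE RETRIEVAL THEOREMS FOR MODULATION-INVARIANT SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives elementary proofs of the results of Pohl, Yapar, Boche and Yang on modulation-invariant spaces with a decaying frame generator. Their sampling theorem, which assumes a lower bound on the periodized generator, is reduced to one cancellation and Parseval's identity. Recovery up to a global phase from exact intensity samples, at four times the rate of innovation, is reduced to a scalar recursion and the Weierstrass approximation theorem. This second proof uses four masks adapted to the generator. It covers every signal and does not need the lower bound. For the original masks, a short proof of recovery outside a set of first category is included, under the lower bound.

***Index Terms***— Phase retrieval, sampling, modulation-invariant spaces, periodization

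## 1. INTRODUCTION

An optical detector records the intensity of a Fourier transform and loses its phase. A common remedy is to repeat the experiment with several masks $p_m$ behind the object. One then asks how many samples of $|\widehat{p_m x}|^2$ determine the signal $x$.

In $\mathbb C^K$, an explicit reconstruction from $K^2$ intensities is given in [2]. In [3], this formula is applied to overlapping blocks of samples and recovers generic time-limited signals. Pohl, Yapar, Boche and Yang [1] carried the method over to modulation-invariant spaces. Their Theorem 1 is a sampling theorem for such spaces. Their Corollary 2 states that every signal can be recovered from intensities at four times the rate of innovation. The argument in [1] gives less than this wording, since it needs the hypothesis of Theorem 1 and non-zero samples where the blocks overlap. Accordingly, the abstract of [1] speaks of almost every signal.

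Both results have close relatives. The sampling theorem is the Fourier-side form of results for wavelet subspaces [4, 5, 6, 7], where periodization is a standard tool. Phase retrieval with a real exponential mask goes back to optics [8, 9], and amounts to observing the modulus of an analytic function on two parallel lines. The closest uniqueness result is that of Wellershoff [10] for Gabor transforms of bandlimited functions. Its proof compares the zeros of two solutions and applies Hadamard's factorization theorem and a Müntz–Szász type theorem. The Hardy space version in [11] uses inner–outer factorization.

Below, Theorem 1 is the sampling theorem of [1], and Theorem 2 is Corollary 2 of [1] as it is worded, for every signal. The two proofs are independent. Theorem 2 uses masks that depend on the generator, and Example 1 shows that the masks of [1] have to be changed. Its proof replaces the study of zeros by a recursion for function values, so no factorization theorem is needed. Appendix A treats the original masks.

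## 2. SIGNAL MODEL AND NOTATIONS

**Notations** We write $\hat x(\omega)=\int_{\mathbb R}x(t)e^{-i\omega t}dt$. Fix $\tau>0$, and put $T=2\pi/\tau$ and $I=[0,T)$. *Periodic* means $T$-periodic, and $[t]\in I$ is the remainder of $t$ modulo $T$. Identities between measurable functions hold almost everywhere. The *periodization* of $h$ is

$$(Ph)(t)=T\sum_{k\in\mathbb Z}h(t+kT).$$

A periodic factor can be taken out of this sum. Cutting $\mathbb R$ into translates of $I$ therefore gives, for periodic $q$,

$$\int_{\mathbb R}q\,h\,dt=\frac1T\int_I q\,Ph\,dt, \tag{1}$$

whenever $q,h\ge0$, or $q$ is bounded and $h\in L^1(\mathbb R)$.

**The Signal Space** Let $\mathcal G_\tau$ be the closed span in $L^2(\mathbb R)$ of the functions $g_n(t)=g(t)e^{in\tau t}$, $n\in\mathbb Z$. Its *rate of innovation* is $1/\tau$. We keep the two standing assumptions of [1]: the $g_n$ form a frame for $\mathcal G_\tau$, and $g$ satisfies the following condition.

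**Condition G:** There are $C,\epsilon>0$ with $|g(t)|\le C(1+|t|)^{-1-\epsilon}$ on $\mathbb R$.

This makes $P|g|$ and $\Phi:=P(|g|^2)$ bounded. The generator vanishes outside the periodic set $E:=\{t:\Phi(t)>0\}$. In the variable $\theta=\tau t$, the objects $\Phi$, $E$ and $|Pg|$ are those called $\Phi_g$, $\mathcal M_g$ and $G$ in [1].

Every $x\in\mathcal G_\tau$ has a frame expansion $\sum a_ng_n$ with $\{a_n\}\in\ell^2$. Passing to almost everywhere convergent subsequences of partial sums, we obtain

$$x=a\,g,\qquad a(t)=\sum_{n\in\mathbb Z}a_ne^{in\tau t}\in L^2(I). \tag{2}$$

By (1), $\int_{\mathbb R}|x|=\frac1T\int_I|a|\,P|g|<\infty$. Hence $\hat x$ is continuous and can be sampled.

## 3. STRUCTURED MODULATIONS

A measurement system consists of masks $p_1,\dots,p_M$ and a spacing $\beta>0$. It delivers the intensities

$$c_n^{(m)}=|\widehat{p_mx}(n\beta)|^2,\qquad n\in\mathbb Z,\quad m=1,\dots,M,$$

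at the rate $R=M/\beta$. With the sign convention of [3], the masks of [1] are

$$p_m(t)=\sum_{k=1}^K\overline{\alpha_{m,k}}\,e^{-i\lambda_kt}. \tag{3}$$

**Example 1:** Let $\hat g$ be smooth and supported in $(-\tau/2,\tau/2)$, with $\hat g(0)=1$. Then Condition G holds, the $g_n$ are orthogonal with equal norms, and $Pg=1$. Take finitely many masks (3) with real $\lambda_k$. Each $\widehat{p_mg_0}$ has compact support, and $\widehat{p_mg_N}$ is its translate by $N\tau$. For large $N$ the two supports are disjoint. Thus $g_0+g_N$ and $g_0-g_N$ have the same intensities at all frequencies.

To recover every signal, we take $M=4$, $\beta=\tau$ and the bounded masks

$$p_m(t)=\overline{g(t)}\,e^{-i\mu_m[t]},\qquad(\mu_1,\mu_2,\mu_3,\mu_4)=\left(0,\ \tfrac\tau2,\ i,\ \tfrac\tau2+i\right). \tag{4}$$

For $x=ag$, define $f\in L^2(\mathbb R)$ by $f=\frac1TP(\bar gx)=\frac1Ta\Phi$ on $I$, and $f=0$ elsewhere. This function determines the signal:

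$$x(t)=\frac{T\,g(t)}{\Phi(t)}\,f([t])\ \text{ on }E,\qquad x=0\ \text{ outside }E. \tag{5}$$

Since $f$ has compact support, $\hat f$ is entire. Applying (1) with $h=\bar gx$ gives

$$c_n^{(m)}=|\hat f(n\tau+\mu_m)|^2. \tag{6}$$

## 4. SIGNAL RECONSTRUCTION

We first treat samples whose phases are known.

**Theorem 1:** *Let $g$ satisfy Condition G and generate a frame for $\mathcal G_\tau$. Suppose that $|Pg|\ge D>0$ almost everywhere on $E$. Then every $x\in\mathcal G_\tau$ satisfies*

$$x(t)=\sum_{n\in\mathbb Z}\hat x(n\tau)\,\phi(t)\,e^{in\tau t},\qquad \phi(t)=\frac{g(t)}{Pg(t)}=\frac{\tau}{2\pi}\,\frac{g(t)}{\sum_k g(t+2\pi k/\tau)},$$

*with $\phi=0$ where $Pg=0$. The series converges unconditionally in $L^2(\mathbb R)$.*

*Proof:* Periodizing (2) gives $Px=a\,Pg\in L^2(I)$. Hence

$$x=\phi\,Px,$$

because $Pg$ cancels on $E$ and both sides vanish outside $E$. By (1) with $q=e^{-in\tau t}$, the Fourier coefficients of $Px$ are the samples $\hat x(n\tau)$. Let $s_J=\sum_{n\in J}\hat x(n\tau)e^{in\tau t}$ for a finite set $J\subset\mathbb Z$. Since $|\phi|\le|g|/D$, formula (1) and Parseval's identity give

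$$\|x-\phi s_J\|_{L^2(\mathbb R)}^2\le\frac1{D^2T}\int_I\Phi\,|Px-s_J|^2dt\le\frac{\|\Phi\|_\infty}{D^2}\sum_{n\notin J}|\hat x(n\tau)|^2 .$$

The right-hand side tends to zero as $J$ exhausts $\mathbb Z$. ■

We now recover $f$ from the intensities (6) in three steps. No lower bound on $|Pg|$ is assumed.

**1. Interpolation of the Intensities** Consider the entire functions

$$U(z)=\hat f(z)\,\overline{\hat f(\bar z)},\qquad V(z)=\hat f(z+i)\,\overline{\hat f(\bar z+i)}.$$

By (6), the measurements are exactly the values $U(k\pi/T)$ and $V(k\pi/T)$, $k\in\mathbb Z$. Fubini's theorem gives

$$U(z)=\int_{-T}^{T}r(u)e^{-izu}du,\qquad r(u)=\int_{\mathbb R}f(s+u)\overline{f(s)}\,ds .$$

So the numbers $U(k\pi/T)/(2T)$ are the Fourier coefficients of the bounded function $r$ on $[-T,T]$. They determine $r$, and hence $U$ on all of $\mathbb C$. The same argument with $e^tf(t)$ in place of $f(t)$ determines $V$.

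**2. Phase Propagation** By definition, $V(z+i)=\hat f(z+2i)\,\overline{\hat f(\bar z)}$. Multiplying by $\hat f(z)$ gives

$$U(z)\,\hat f(z+2i)=V(z+i)\,\hat f(z). \tag{7}$$

If $U\equiv0$, then $\hat f=0$ on $\mathbb R$, so $f=0$. Otherwise $U$ has at most countably many zeros. Choose a real $\omega$ that is not the real part of any of them, and put $z_n=\omega+2in$. After multiplying $x$ by a unimodular constant, we may assume $\hat f(\omega)>0$. Then (7) yields all the values $\hat f(z_n)$, $n\ge0$:

$$\hat f(z_0)=\sqrt{U(\omega)},\qquad \hat f(z_{n+1})=\frac{V(z_n+i)}{U(z_n)}\,\hat f(z_n). \tag{8}$$

**3. Recovery from Moments** These values are the moments

$$\hat f(z_n)=\int_I f(t)e^{-i\omega t}\,(e^{2t})^n\,dt .$$

By the Weierstrass approximation theorem, polynomials in $e^{2t}$ are dense in $C([0,T])$, and so in $L^2(I)$. Gram–Schmidt orthogonalization therefore gives an orthonormal basis $\psi_n(t)=\sum_{k=0}^nb_{n,k}e^{2kt}$ of $L^2(I)$, with real $b_{n,k}$. Expanding $f(t)e^{-i\omega t}$ in this basis, we obtain

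$$f(t)=e^{i\omega t}\sum_{n=0}^\infty\Big(\sum_{k=0}^nb_{n,k}\,\hat f(z_k)\Big)\psi_n(t)\qquad\text{in }L^2(I). \tag{9}$$

**Overall Reconstruction Algorithm** Compute $U$ and $V$ from the measurements, run the recursion (8), and read off $f$ from (9) and $x$ from (5). The system has four branches with spacing $\tau$, so we have proved the following.

**Theorem 2:** *Let $g$ satisfy Condition G and generate a frame for $\mathcal G_\tau$. Then every $x\in\mathcal G_\tau$ can be reconstructed, up to a constant unimodular factor, from the intensities $|\widehat{p_mx}(n\tau)|^2$, $n\in\mathbb Z$, taken with the four masks (4). Thus the rate $4/\tau$ suffices, and a fortiori any higher rate.*

**Example 2:** If $g$ is the indicator function of $I$, then $\mathcal G_\tau=L^2(I)$ and $f=x$. On $I$, the masks (4) are $1$, $e^{-i\tau t/2}$, $e^t$ and $e^te^{-i\tau t/2}$.

## 5. DISCUSSION

**Comparison with Earlier Proofs** The proof of Theorem 1 in [1] first recovers the coefficients of $x$. This takes canonical frame coefficients, a discrete convolution, a Poisson summation lemma, an inverse filter and a final resummation. The duality method of [7] transports Riesz basis expansions through an isomorphism. Here the coefficient function $a$ cancels and is never computed. The identity $Px=a\,Pg$ is classical [4, 5, 6], and the only claim made for this part is that it suffices, together with Parseval's identity.

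In Theorem 2, the function $P(\bar gx)$ is a multiple of the bracket product of [12], and the exponential mask comes from [8, 9]. The extension $U$ of $|\hat f|^2$ is standard [13]. Step 1 is as in [10], which also uses vertical progressions and, following [14], a completeness argument. The simplification is the recursion (8). The proof in [10] follows a progression of *zeros*, and needs Hadamard's theorem when two solutions have the same zeros. The recursion follows a progression that *avoids* the zeros. It needs no multiplicities, growth estimates or factorization, and it gives a reconstruction formula.

Propagating the phase is the idea of [1, 3]. There the path is fixed by the sampling grid, so a vanishing sample can interrupt it. Here the path is chosen after the measurement, which is why no signal is excluded. All statements concern exact data, and no stability under noise is claimed for (8) and (9).

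**The Frame Assumption** Theorems 1 and 2 use this assumption only for (2), and it can be dropped. Any $x\in\mathcal G_\tau$ is an almost everywhere limit of functions $s_jg$ with periodic trigonometric polynomials $s_j$. Hence $x=ag$ with a measurable periodic $a$ that vanishes outside $E$.

For Theorem 2 this is enough, since $|P(\bar gx)|^2\le\Phi\,P(|x|^2)$ shows that $f\in L^2$.

For Theorem 1, Condition G makes the series $Pg$ converge uniformly on $I$. So for some fixed $N$ we have $T\sum_{|k|\le N}|g(t+kT)|\ge D/2$ on $E\cap I$. By the Cauchy–Schwarz inequality, $\Phi$ is bounded away from zero on $E$. Now $\|x\|^2=\frac1T\int_I|a|^2\Phi$ gives $a\in L^2(I)$.

## 6. APPENDIX A – THE ORIGINAL MASKS

The system of [1] uses the masks (3) with $K\ge2$, $M=K^2$, $\beta=(K-1)\tau$ and $\lambda_k=(k-1)\tau$. Its coefficient vectors $\alpha_m\in\mathbb C^K$ are unit vectors with $|\langle\alpha_l,\alpha_m\rangle|^2=1/(K+1)$ for $l\ne m$. The rate is $K^2/((K-1)\tau)$, which is $4/\tau$ for $K=2$. Adding a real offset $\lambda$ to all $\lambda_k$ amounts to working with the generator $g(t)e^{-i\lambda t}$. The following is the block argument of [1, 3], with a dimension count in place of the formula from [2].

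**Corollary 3:** *Under the hypotheses of Theorem 1, this system determines, up to a constant unimodular factor, each $x\in\mathcal G_\tau$ with $\hat x(n\beta)\ne0$ for all $n\in\mathbb Z$. If $\mathcal G_\tau\ne\{0\}$, the remaining signals form a set of first category.*

*Proof:* In the trace inner product, the $K^2$ matrices $\alpha_m\alpha_m^*$ have the positive definite Gram matrix $(K\mathbf I+\mathbf 1\mathbf 1^{\mathsf T})/(K+1)$, where $\mathbf 1$ is the all-ones vector. So they form a basis of the $K\times K$ matrices. Put $v_n=(\hat x(n\beta+\lambda_k))_{k=1}^K$. Then $c_n^{(m)}=\operatorname{tr}(v_nv_n^*\alpha_m\alpha_m^*)$, and the data determine $v_nv_n^*$. Hence any one non-zero entry of $v_n$ determines the others.

Normalize the global phase so that $\hat x(0)>0$. This value is then known from $v_0v_0^*$. The blocks $v_{n-1}$ and $v_n$ share the non-zero entry $\hat x(n\beta)$, so induction in both directions yields all samples $\hat x(k\tau)$. Theorem 1 now gives $x$.

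Each functional $x\mapsto\hat x(n\tau)$ is bounded, because $\|x\|_{L^1}\le C_1\|a\|_{L^2(I)}$ and the frame coefficients can be chosen with $\|a\|_{L^2(I)}\le C_2\|x\|_{L^2}$. It is also non-zero: by Theorem 1 some $\hat g(k\tau)$ is non-zero, and this is the value of the functional at $g_{n-k}$. The excluded signals therefore lie in countably many closed hyperplanes. ■
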